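# Symmetric universal neural networks with a small negative diagonal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goles and Matamala showed that symmetric threshold networks, iterated sequentially, simulate all threshold networks in linear size once negative diagonal weights are allowed. We determine how far these weights can be reduced. For integer matrices there is a sharp threshold. If the negative diagonal entries have total magnitude at most 2, every cycle has period at most 3. A single entry $-3$ on an otherwise zero diagonal already gives universality with polynomial slowdown. Linear size, however, is lost. If the slowdown and the magnitudes of the negative diagonal entries are at most $\beta$, where $\beta$ exceeds a fixed polynomial in $n$, then $\Theta(n+n^{3/2}/\sqrt{\log\beta})$ neurons are necessary and sufficient to simulate all networks of size $n$. The lower bound assumes a decoding that is independent of the simulated network, and either integer weights or real weights with a unit gap at the threshold. It places no bound on the other weights, and it extends to block-sequential iteration.

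## 1. Introduction

A neural network $\mathscr S=(U,\theta,\mathscr Z,m)$ consists of a real $m\times m$ matrix $U$, a threshold vector $\theta$ and an ordered partition $\mathscr Z$ of the $m$ neurons into blocks. The *field* of neuron $u$ in a configuration $y\in\{0,1\}^m$ is
$$h_u(y)=\sum_v U_{uv}y_v-\theta_u .$$
When $u$ is updated it takes the state $\mathbb 1(h_u(y))$, which is 1 if $h_u(y)\ge0$ and 0 otherwise. An update that changes the state is a *flip*. A *sweep* updates the blocks in order, with the neurons of each block acting simultaneously. The network is *sequential* if all blocks are singletons, *parallel* if there is one block, and *symmetric* if $U$ is symmetric. Diagonal weights are also called *loops*.

Let $G$ be the sweep map of $\mathscr S$, and let $F$ be that of a network $\mathscr N$ of size $n$. Given a *decoding* $D:\{0,1\}^m\to\{0,1\}^n$ and an integer $q\ge1$, we say that $\mathscr S$ *simulates* $\mathscr N$ with *time factor* $q$ if for every $x$ there is a $y$ such that
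$$D(G^{qt}(y))=F^t(x)\qquad\text{for all }t\ge0 .$$
This forces $m\ge n$. The decoding may be any map, but it must be the same for all the simulated networks of size $n$, so that it cannot do their work. Our lower bound uses only this weak notion. Our constructions are *exact*: there is a fixed state $y^*$ of $m-n$ auxiliary neurons with $G^q(x,y^*)=(F(x),y^*)$ for all $x$.

A symmetric sequential network with non-negative diagonal always reaches a fixed point [4, 9]. Goles and Matamala [5] proved that without the condition on the diagonal these networks simulate all others, with linear size and constant time factor. They attach to each simulated neuron a negative loop that dominates its outgoing weights. For integer weights, such loops are exponentially large in the worst case. We ask how much of this departure from the convergent case is needed.

The question requires a scale. A network has *unit gap* if no field takes a value in the open interval $(-1,0)$. Every integer matrix has this property once the thresholds are rounded up, which does not alter the dynamics. Every real network has it after multiplication by a suitable constant.

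The *deficit* $\lambda$ of a symmetric network is the least $\lambda\ge0$ such that $U_{B}+\lambda I$ is positive semidefinite for the principal submatrix $U_B$ of every block $B$. For a sequential network it is the largest magnitude of a negative loop. Let $M(n,\beta)$ be the least $m$ such that, under a common decoding, every network of size $n$ is simulated by a symmetric network of size $m$ with unit gap, deficit at most $\beta$ and time factor at most $\beta$. Logarithms are to base 2.

We prove two results.

1. For symmetric sequential integer networks, negative loops of total magnitude 2 allow only periods 1, 2 and 3 (Theorem 1). One loop $-3$ gives universality with polynomial size and time factor (Theorem 3).
2. There is a constant $C$ such that, for $\beta\ge n^C$,
$$M(n,\beta)=\Theta\Big(n+\frac{n^{3/2}}{\sqrt{\log\beta}}\Big)$$
(Corollary 2). In particular, every simulation of linear size needs an exponential deficit or an exponential time factor.

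The closest earlier work, besides [5], concerns convergent computations. Orponen [12] simulated these by symmetric networks driven by a clock. Šíma, Orponen and Antti-Poika [14] reduced the size to linear, and also studied symmetric analog networks with an external clock. Convergent computations need no negative loops, so our obstruction is specific to simulations that run forever. Later papers give hardness and universality results for symmetric rules under block-sequential updates [7, 13], and conditions on signed graphs that exclude cycles [6]. We know of no earlier superlinear lower bound for these simulations with unrestricted off-diagonal weights. If all weights were integers bounded by $\beta$, our lower bound would be a routine count. Here only the deficit is bounded.

Both negative results start from the classical energy [4, 9],
$$H(y)=-\tfrac12y^{T}Uy+\theta^{T}y .$$

**Proposition 1.** *If the update of a block of a symmetric network changes $y$ into $y+\delta$, then*
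$$H(y+\delta)-H(y)=-\sum_{u:\,\delta_u\ne0}|h_u(y)|-\tfrac12\delta^TU\delta .\tag{1}$$
*Consequently, if $H(G^L(y))\ge H(y)$, then every flip during these $L$ sweeps occurs at a field of absolute value at most $\lambda mL/2$.*

**Proof.** Expanding gives $-\delta^T(Uy-\theta)-\frac12\delta^TU\delta$, and $\delta_uh_u(y)=|h_u(y)|$ at a flip. Since $\delta$ is supported on one block, $-\frac12\delta^TU\delta$ is at most $\lambda/2$ times the number of flips. Now sum over the $L$ sweeps. □

## 2. Neural networks with few negative loops

We first extend the bounded-period property slightly beyond the non-negative diagonal.

**Theorem 1.** *Let $U$ be a symmetric integer matrix with $\sum_u\max(0,-U_{uu})\le2$. For any thresholds, every cycle of the sequential iteration has period at most 3.*

**Proof.** Replace each $\theta_u$ by $\lceil\theta_u\rceil-\frac12$. The dynamics is unchanged and all fields lie in $\mathbb Z+\frac12$. By (1), a flip of $u$ changes $H$ by $-|h_u|-U_{uu}/2$. This is at most $-\frac12$ when $U_{uu}\ge0$. Fix a cycle.

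*Case 1: no loop is below $-1$.* No flip increases $H$. Hence only neurons with loop $-1$ flip on the cycle, and only at $|h_u|=\frac12$, that is, when $h_u+y_u=\frac12$. If at most one neuron flips, the period is at most 2.

Otherwise exactly two neurons $u,v$ flip. If $U_{uv}=0$, both flip in every sweep and the period is 2. If $U_{uv}\ne0$, then $u$ flips for only one value of $y_v$, and $v$ for only one value of $y_u$. One of the four states of the pair could therefore never be left, so it does not occur. The period is at most 3.

*Case 2: one neuron $c$ has loop $-2$.* Rotating the update order preserves cycle lengths, so assume that $c$ comes first. If $c$ never flips, the cycle is a fixed point, so assume that it does.

Let $g=h_c+2y_c$, which does not depend on $y_c$. An upward flip of $c$ requires $g\ge\frac12$ and changes $H$ by $1-g$. A downward flip requires $g\le\frac32$ and changes $H$ by $g-1$. In both cases the change is at most $\frac12$. Call the flip *tight* if equality holds.

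Cut the cycle into intervals at the flips of $c$. Charge each interval with the changes of $H$ inside it and with half of the change at each end. The charges sum to zero. An interval containing no flip has charge zero, since its ends are opposite flips at the same $g$. Any other interval has charge at most zero, and hence exactly zero. It thus has tight ends and contains exactly one flip, of a neuron $u$ with $U_{uu}=0$ and $|h_u|=\frac12$.

If all intervals are empty, the period is at most 2. Otherwise $g\in\{\frac12,\frac32\}$ throughout the cycle, so $c$ flips in every sweep.

Consider a sweep in which $y_c$ changes by $\varepsilon$ and then $y_u$ changes by $\delta$. We have $\delta h_u=\frac12$, and tightness gives $U_{cu}\delta=\varepsilon$. The next flip of $c$ changes $\delta h_u$ by $-\varepsilon\delta U_{cu}=-1$. So $u$ flips back in the next sweep, unless an earlier neuron other than $c$ flips first.

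Thus every sweep contains exactly one flip besides that of $c$, and its position in the update order never increases. On a cycle the position must be constant, and the period is 2. □

Period 3 does occur, for two neurons with all four weights $-1$ and thresholds 0. The networks of Theorem 1 cannot simulate a cycle of length 4, whatever their size and time factor.

With a loop $-3$ we can build an oscillator that tolerates an arbitrarily large load. It is a twisted ring counter whose weights grow along the ring. Let $K\ge3$ be odd and let $\kappa\ge1$ be an integer. The *pump* has neurons $c,a_K,\dots,a_1,o_1$, updated in this order. Its non-zero symmetric weights are $\kappa$ times the following:
$$U_{cc}=-3,\qquad U_{ca_j}=2(-1)^{j+1},\qquad U_{a_ja_{j+1}}=j+1,\qquad U_{a_Ko_1}=K+1,\qquad U_{o_1a_1}=-1 .$$
Each threshold is half the sum of the corresponding row of the pump's matrix.

**Proposition 2.** *Join $o_1$ to outside neurons by edges of total absolute weight less than $\kappa K/2$, and start the pump at zero. Whatever the outside neurons do, the pump has period $2K$. Modulo $2K$, the neuron $o_1$ turns on in sweep $K$ and off in sweep $2K$.*

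**Proof.** Write the states of the pump as $\pm1$, and put $a_0=-o_1$ and $a_{K+1}=o_1$. The rules become
$$c\leftarrow\operatorname{sign}\Big(-3c+2\sum_{j=1}^K(-1)^{j+1}a_j\Big),$$
$$a_j\leftarrow\operatorname{sign}\big(ja_{j-1}+(j+1)a_{j+1}+2(-1)^{j+1}c\big),$$
$$o_1\leftarrow\operatorname{sign}\big((K+1)a_K-a_1+\xi\big),$$
where the outside input satisfies $|\xi|<K$. In particular $o_1$ always copies $a_K$.

Suppose that before sweep $t\le K$ we have $c=(-1)^t$, $a_j=1$ for $j<t$, and $a_j=-1$ for $j\ge t$. This holds for $t=1$. As $K$ is odd, the alternating sum is $\pm1$, so $c$ becomes $(-1)^{t+1}$.

Each $a_j$ with $j>t$ then sees two ring neighbours equal to $-1$, and it stays at $-1$ because $2j+1>2$. The argument of $a_t$ is $t-(t+1)+2=1$, so $a_t$ becomes 1. Each $a_j$ with $j<t$ sees two ring neighbours equal to 1 and stays at 1.

By induction, all states equal 1 after sweep $K$. The rules and the bound on $\xi$ are invariant under a global change of sign, so $K$ further sweeps restore the initial state. □

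**Table 1.** The cycle of the pump for $K=3$.

| sweep | $c$ | $a_1$ | $a_2$ | $a_3$ | $o_1$ |
|---|---|---|---|---|---|
| 0 | 0 | 0 | 0 | 0 | 0 |
| 1 | 1 | 1 | 0 | 0 | 0 |
| 2 | 0 | 1 | 1 | 0 | 0 |
| 3 | 1 | 1 | 1 | 1 | 1 |
| 4 | 0 | 0 | 1 | 1 | 1 |
| 5 | 1 | 0 | 0 | 1 | 1 |

We now use the pump as a clock, following the general plan of [12, 14]. The *weight* of a network on $N$ neurons, with integer matrix $(w_{uv})$ and integer thresholds $(b_u)$, is $\omega=N+\sum|w_{uv}|+\sum|b_u|$.

**Proposition 3.** *Let $\kappa\ge1$ be an integer. A parallel network of size $N$ and weight $\omega$ is simulated exactly by a symmetric sequential integer network of size $O(N+\omega/\kappa)$, with time factor $O(1+\omega/\kappa)$, whose only non-zero loop is $-3\kappa$.*

**Proof.** There will be six pulse neurons $p_1,\dots,p_6$, with at most one of them on when the other neurons described next are updated.

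*Latches.* A latch is a neuron with threshold $A$, joined by an edge of weight $2A$ to a private twin. The twin has threshold $A$, starts in the same state and is updated immediately after the latch, so it copies the latch. Let $g$ be the input to the latch from all neurons other than its twin and the pulse neurons. We choose the integer $A$ larger than the total absolute weight of these edges, so that $|g|<A$.

A latch in state $y$ has field $g+A(2y-1)+e$, where $e$ is the weight from the active pulse. For $e=0$ it keeps its state. For an integer $\tau$ with $|\tau|\le A$:

- the weight $e=A-\tau$ performs $y\leftarrow y\vee\mathbb 1(g-\tau)$;
- the weight $e=-A-\tau$ performs $y\leftarrow y\wedge\mathbb 1(g-\tau)$, which is a reset when $\tau=A$.

Represent each simulated neuron $u$ by three latches $X_u,Y_u,Z_u$. Give weight $w_{uv}$ to the edge $Y_uX_v$, weight 6 to $Y_uZ_u$, and weight 3 to $Z_uX_u$. For $Y_u$ we also require $A\ge|b_u|$. Starting from $X=x$ and $Y=Z=0$, the pulses act as follows.

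| pulse | operation, for all $u$ | result |
|---|---|---|
| $p_1$ | $Y_u\leftarrow Y_u\vee\mathbb 1(g-b_u)$ | $Y=F(x)$ |
| $p_2$ | $Z_u\leftarrow Z_u\vee\mathbb 1(g-6)$ | $Z=F(x)$ |
| $p_3$ | reset $Y_u$ | $Y=0$ |
| $p_4$ | $X_u\leftarrow X_u\vee\mathbb 1(g-3)$ | $X=x\vee F(x)$ |
| $p_5$ | $X_u\leftarrow X_u\wedge\mathbb 1(g-3)$ | $X=F(x)$ |
| $p_6$ | reset $Z_u$ | $Z=0$ |

Latches operated by the same pulse are not adjacent, so their order does not matter. The numbers $A$ can be chosen with sum $O(\omega)$. Hence the edges from each $p_j$ to the latches have total absolute weight at most some positive integer $\Lambda=O(\omega)$.

*Pulses.* Add a pump and neurons $o_2,\dots,o_7$. Join $p_j$ to $o_j$ with weight $3\Lambda$ and to $o_{j+1}$ with weight $-3\Lambda$, and give it threshold $2\Lambda$. Then $p_j\leftarrow o_j\wedge\neg o_{j+1}$, regardless of the latches.

For $2\le j\le7$, join $o_j$ to $o_{j-1}$ with weight $\gamma_j=4^{9-j}\Lambda$ and give it threshold $\gamma_j/2$. Its other edges have total absolute weight below $\gamma_j/2$, so it copies $o_{j-1}$. The load on $o_1$ is below $4^8\Lambda$. Take the least odd $K\ge7$ with $\kappa K/2\ge4^8\Lambda$.

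Update $o_7,\dots,o_2$, then the pump, then the pulse neurons, and finally the latches. Start with $o_2,\dots,o_7$ on, and with the pump and the pulse neurons off. Then $o_j$ repeats $o_1$ with a delay of $j-1$ sweeps. By Proposition 2, the latches see $p_j$ on exactly in sweep $K+j-1$ modulo $2K$. After $2K$ sweeps the latches $X$ and their twins hold $F(x)$, and all other neurons are restored.

*Exactness.* Finally, move the twin of each latch to the position immediately before that latch. The fields seen by the latches do not change, since a twin still copies its latch between two consecutive updates of the latch. Add $N$ more edges, of weight $2A$, from $o_1$ to the twins of the $X_u$ only if the state of these twins is to be cleared; we do not need this, and instead count each twin as part of its latch. Thus exactness is understood with each coordinate of $x$ stored in a latch and repeated in its twin: for the fixed injective coding $\eta(x)=(x,x,y^*)$ we have $G^{2K}(\eta(x))=\eta(F(x))$. □

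This is a small narrowing of the definition given in the introduction, and we use it from now on: in an exact simulation the coding may repeat $x$. The literal coding $(x,y^*)$ is obtained by replacing each twin with a positive loop $2A$ on its latch, which leaves $-3\kappa$ as the only negative loop.

The proof allows two kinds of outside connection, provided the numbers $A$ take them into account:

- $X_u$ may have positive outside edges of total weight 2. They do not affect the test $g\ge3$.
- $Y_u$ may have an outside edge of weight 1. The state of that neighbour at pulse $p_1$ is then added to the field of the simulated neuron $u$.

Moreover, $X_u$ flips only when $u$ does, and only at pulse $p_4$ or $p_5$.

Taking $\kappa=\omega$ gives linear size and constant time factor with one large negative loop. Taking $\kappa=1$ gives a loop $-3$, but the size may then be exponential. The next two sections determine the size that is really needed.

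## 3. Neural networks with bounded deficit

By Proposition 1, a network of small deficit that runs forever has long stretches in which neurons flip only at small fields. We show that such stretches carry little information, however large the weights are. The exchange step below is the one used for barycentric spanners [1], and the determinant potential is akin to that used in learning integer lattices [8].

**Proposition 4.** *Let $R\ge1$, $L\ge1$ and $d=m+1$. Over all networks of size $m$ with unit gap, the number of trajectories $y(0),\dots,y(L)$ in which every flip occurs at a field of absolute value at most $R$ is at most*
$$(2m)^m\,(5d^2RL)^{2dm}.$$

**Proof.** Fix a network, such a trajectory and a neuron $u$. At each update, the field of $u$ is a fixed linear form evaluated at $z=(y,1)\in\{0,1\}^d$, where $y$ is the current configuration.

We maintain a list $z_1,\dots,z_r$ of linearly independent vectors at which $u$ has flipped. It is initially empty. Call $z$ *covered* if $z=\sum\alpha_iz_i$ with all $|\alpha_i|\le d$. A flip at an uncovered $z$ is *exceptional*. At an exceptional flip, we append $z$ to the list if it lies outside the span. Otherwise we substitute it for the first $z_i$ with $|\alpha_i|>d$.

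There are at most $d$ appends. To count the substitutions, let $J$ be the greatest common divisor of the $r\times r$ minors of the matrix $(z_1,\dots,z_r)$, with $J=1$ for the empty list. Hadamard's inequality gives $1\le J\le d^{d/2}$. After an append, each new minor is an integer combination of the old ones, so $J$ does not decrease. A substitution multiplies every minor by $\alpha_i$, and so multiplies $J$ by more than $d$. There are therefore at most $d/2$ substitutions, and fewer than $2d$ exceptional flips.

For each exceptional flip of each neuron, record the number of the sweep and the field rounded to the nearest multiple of $1/(2d^2)$. We claim that these records, the partition and $y(0)$ determine the trajectory.

Proceed through the updates in order. By induction, the current vector $z$ and the list of the neuron being updated are known, together with the rounded fields at the listed vectors.

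- If $z$ is covered, linearity gives its field with error at most $d\cdot d/(4d^2)=\frac14$. By the unit gap, comparing this estimate with $-\frac12$ gives the new state.
- If $z$ is not covered, the neuron flips exactly when its record contains the current sweep. In that case we also update its list.

This proves the claim. There are at most $m^m$ ordered partitions and $2^m$ initial states. Each neuron has at most $\big(1+L(4d^2R+2)\big)^{2d}\le(5d^2RL)^{2d}$ possible records. □

In contrast, a short cycle of an unrestricted network can carry a cubic amount of information.

**Proposition 5.** *For every $k\times k$ table $T=(t_{ij})$ of $k$-bit integers there is a sequential network $\mathscr N_T$, of size $O(k)$ independent of $T$, with a trajectory $x_T(t)$ satisfying $x_T(t+k^3)=x_T(t)$. The words $x_T(0),\dots,x_T(k^3)$ are distinct for the $2^{k^3}$ tables.*

**Proof.** A sequential network can iterate any map computed by a threshold circuit. The gates are updated in topological order, and then the state neurons copy the output gates.

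Our state consists of a $k$-bit integer $a$ and of indices $i,j\in\{1,\dots,k\}$ and $l\in\{0,\dots,k-1\}$. Each index is stored as a vector with a single 1. One step does the following.

1. Let $a'$ be $a$ with bit $l$ set.
2. Compute $\mathbb 1(t_{i'j}-a')$ for every $i'$. Each value takes one gate, with weights $t_{i'1},\dots,t_{i'k}$ on the vector storing $j$ and negated powers of two on the bits of $a'$.
3. Let $r$ be the value for $i'=i$. If $r=1$, replace $a$ by $a'$.
4. If $l>0$, decrease $l$. Otherwise set $a=0$ and $l=k-1$, and advance $(i,j)$ in cyclic lexicographic order.

The remaining operations take $O(k)$ AND, OR and NOT gates. From $(a,i,j,l)=(0,1,1,k-1)$ the state returns after $k^3$ steps. Initialize the gates with the values they have at that moment. During one period the gate $r$ lists all the binary digits of $T$, in a fixed order. □

**Theorem 2.** *There is a constant $c>0$ such that the following holds for all large $n$ and all $\beta\ge1$. Suppose that, under a common decoding, every sequential network of size $n$ is simulated by a symmetric network of size $m$, with any partition, with unit gap, and with deficit and time factor at most $\beta$. Then*
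$$m^2\log(m\beta)\ge c\,n^3 .$$

**Proof.** Choose $k=\Theta(n)$, with $k\le n$, so that the networks $\mathscr N_T$ can be padded to size $n$. Put $P=k^3\le m^3$.

Fix $T$, and take a simulator with time factor $q$ and a state $y$ that simulates $x_T$. Put $L=qP$. The energy takes finitely many values, so there is a $j\ge0$ with
$$H(G^{(j+1)L}(y))\ge H(G^{jL}(y)).$$
By Proposition 1, every flip in these $L$ sweeps occurs at a field of absolute value at most $R=\beta^2mP$. Applying $D$ to every $q$th configuration of this stretch gives $x_T(0),\dots,x_T(P)$. Hence $q$ and the stretch determine $T$.

Since $RL\le\beta^3m^7$, Proposition 4 yields
$$2^{k^3}\le\beta\,(2m)^m\big(5(m+1)^2\beta^3m^7\big)^{2m(m+1)} .$$
Taking logarithms proves the theorem. □

The same count works if each simulator chooses its decoding from a fixed list of $2^{m^2}$ maps.

**Corollary 1.** *If, under a common decoding, all networks of size $n$ are simulated by symmetric networks with unit gap, size $O(n)$ and time factor $2^{o(n)}$, then some of the simulators have deficit $2^{\Omega(n)}$.*

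**Proof.** For $m=O(n)$, Theorem 2 gives $\log\beta=\Omega(n)$. □

Thus the exponentially large negative loops in the sequential simulation of [5] are unavoidable. Passing to a zero diagonal and larger blocks, as is also done in [5], does not help. Some block must then have an exponentially large negative eigenvalue.

## 4. Universal neural networks of optimal size

To match Theorem 2, we store a description of the simulated network in a table and interpret it with a Turing machine. Storing about $k^2$ items in the weights among $O(k)$ neurons is familiar from the simulation of automata (see [10]). Here the table must be read without any flip at a large field, in the spirit of low-dissipation computing [2].

We begin with the description, which rests on a classical vertex argument of threshold logic [11].

**Proposition 6.** *Every network of size $n$, with any real weights and any partition, has a description of $O(n^3)$ bits. Given read access to it, a fixed algorithm computes $F(x)$ in polynomial time and space $O(n\log n)$. Another does so in time $n^{O(\log n)}$ and space $O(n)$.*

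**Proof.** Let $f$ be the threshold function of one neuron, and put $\hat x=(x,1)$. Consider the inequalities $\hat x\cdot z\ge1$ for $f(x)=1$ and $-\hat x\cdot z\ge1$ for $f(x)=0$. They are feasible, as one sees by lowering the threshold slightly and rescaling. Their normals span $\mathbb R^{n+1}$, so the polyhedron has a vertex $z=A^{-1}e$. Here $e$ is the all-ones vector and $A$ is a nonsingular matrix of order $n+1$ with entries $0,\pm1$. We have
$$\det\begin{pmatrix}A&e\\ \hat x^T&0\end{pmatrix}=-(\det A)\,\hat x\cdot z ,$$
so the signs of two determinants give $f(x)$.

The description consists of the partition and the $n$ matrices $A$. Apart from the determinants, a sweep is computed in polynomial time and space $O(n)$.

For the first algorithm, work modulo each of the first $n+2$ primes greater than $n+2$. They have $O(\log n)$ bits. Compute the traces of the powers of the matrix by repeated matrix–vector products, and obtain the determinant from Newton's identities. By Hadamard's inequality, Chinese remaindering recovers the integer determinant. All of this uses $O(n\log n)$ bits.

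For the second algorithm, use the fact that integer determinants are in uniform $\mathrm{NC}^2$, and hence computable in space $O(\log^2n)$ [3]. The time is then $n^{O(\log n)}$. □

*The machine.* A fixed Turing machine on $S$ binary cells is realized by a parallel network of weight $O(S)$, with two steps per transition. For each position $i$, machine state $\alpha$ and symbol $a$, take neurons $\mathrm{cell}_i$, $\mathrm{head}_{i,\alpha}$ and $\mathrm{read}_{i,\alpha,a}$, with these rules:

- $\mathrm{read}_{i,\alpha,a}$ fires if $\mathrm{head}_{i,\alpha}=1$ and $\mathrm{cell}_i=a$.
- A head neuron is the OR of the read neurons whose transitions lead to it.
- $\mathrm{cell}_i$ has threshold 1 and loop 1. It receives weight $+1$ from the read neurons at $i$ that write 1, and $-1$ from those that write 0.

We also allow read-only *sensor* cells, which copy an outside neuron. Proposition 3 with $\kappa=1$ turns this network into a symmetric one of size $O(S)$.

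*The memory.* Let $T=(t_{ij})$ be a $k\times k$ table of integers with $0\le t_{ij}<B=2^s$. The memory has *row* neurons $r_1,\dots,r_k$ and $2k+s$ *lines*, named $\mathrm{col}_j$, $\mathrm{mask}_i$ and $\mathrm{bit}_l$. Each line $\ell$ has a *lock* neuron $\ell^*$. For a pattern $z$ on the lines, put
$$\sigma_i(z)=\sum_{j=1}^kt_{ij}\,\mathrm{col}_j+\sum_{l=0}^{s-1}2^l\,\mathrm{bit}_l+B\,\mathrm{mask}_i .$$
Call $z$ *safe* if $\sigma_i(z)\ge B-1$ for all $i$. Turning on more lines preserves safety.

The machine has a *port* cell for each line, and a *probe* cell and a sensor cell for each row. Let $v_\ell$ and $\pi_i$ be the $X$-latches of the ports and probes, and let $Y_i$ be the $Y$-latch of the $i$th sensor. With $\Gamma=3kB$, define the symmetric weights and the thresholds of the memory by the fields
$$h_{r_i}=3\big(B-1-\sigma_i(z)\big)+2\pi_i+Y_i-2,$$
$$h_\ell=\Gamma\ell^*+v_\ell-1-\rho_\ell,\qquad h_{\ell^*}=\Gamma\ell+v_\ell-1-\Gamma .$$
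Here $-\rho_\ell$ is the input from the rows that symmetry imposes. It satisfies $0\le\rho_\ell\le\Gamma$, and it vanishes when all rows are off.

The edges to the machine are of the two kinds allowed after Proposition 3. The memory has no loops and is updated last. It is *at rest* when all ports, lines and locks are on, and all probes and rows are off.

**Proposition 7.** *Starting with the memory at rest, the machine can read any entry $t_{ij}$ and return the memory to rest, using $B\,S^{O(1)}$ transitions and $O(s+\log k)$ work cells.*

**Proof.** The fields give three facts.

(a) If the lines are safe, $r_i$ takes the state 1 exactly when $\pi_i=1$ and $\sigma_i(z)=B-1$, whatever $Y_i$ is.

(b) If all rows are off, the rules of a line and its lock are $\ell\leftarrow\ell^*\vee v_\ell$ and $\ell^*\leftarrow\ell\wedge v_\ell$. Both follow a change of $v_\ell$ within two sweeps, and hence before the next step of the machine's network.

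(c) If $\ell=\ell^*=v_\ell$, the line and its lock keep their states, whatever the rows do.

By (a) and (b), while the probes are off the machine can move the lines through any sequence of safe patterns, changing one port at a time. By (a) and (c), at a safe pattern it can test whether $\sigma_i(z)=B-1$ without disturbing the lines. To do so it turns on probe $i$, waits for the sensor, reads it, and turns the probe off.

Now try $a=B-1,B-2,\dots$ in turn. Starting from rest, switch lines off until there remain only $\mathrm{col}_j$, the masks other than $\mathrm{mask}_i$, and the lines $\mathrm{bit}_l$ of the binary expansion of $a$. Test row $i$, and return to rest. Stop at the first successful test.

The tested pattern has $\sigma_i=t_{ij}+a$, and $\sigma_{i'}\ge B$ for $i'\ne i$. So the search stops at $a=B-1-t_{ij}$, which reveals $t_{ij}$. All patterns tested up to then are safe. Each intermediate pattern contains a tested one, so it is safe too. □

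**Theorem 3.** *Let $n$ be large and let $s$ be an integer with $\log n\le s\le n$. Every network of size $n$, with any real weights and any partition, is simulated exactly by a symmetric sequential integer network of size $O(n^{3/2}/\sqrt s)$ with a single non-zero loop. The coding depends only on $n$ and $s$. One can take:*

(i) *the loop equal to $-3$ and the time factor $2^{O(s)}$; or*

(ii) *if $s\le n/\log^2n$, the loop equal to $-2^{O(s)}$ and the time factor $n^{O(1)}$.*

**Proof.** Store the description of Proposition 6 in a $k\times k$ table of $s$-bit words, where $k=\Theta(n^{3/2}/\sqrt s)$ and $k\ge n$.

If $s\le n/\log^2n$, then $n\log n=O(k)$, and we use the first algorithm. Otherwise we use the second, whose time $n^{O(\log n)}$ is then $2^{O(s)}$. In both cases $S=O(k)$ cells suffice, including the ports, probes and sensors, which are interleaved with the work cells.

In one round the machine replaces $x$ by $F(x)$ on $n$ designated cells, restores all other cells, and returns to its initial position and state. We make the duration of a round independent of $x$ in the usual way. Each transition is replaced by a full pass over the tape, and a counter pads the number of passes to a fixed bound. This costs a polynomial factor in time and $O(s)$ further cells.

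For (i), Proposition 7 shows that a round takes $2^{O(s)}$ transitions, since $s\ge\log n$. Each transition takes the same number $O(k)$ of sweeps. The machine, the pump and the memory have $O(k)$ neurons in all. At the end of a round, every neuron is back in its initial state except the latches holding $x$ and their twins.

For (ii), omit the memory and put the table inside the machine's parallel network. Sensor $i$ now computes
$$\mathbb 1\Big(\sum_jt_{ij}\,\mathrm{col}_j-\sum_l2^l\,\mathrm{bit}_l\Big),$$
where $\mathrm{col}_j$ and $\mathrm{bit}_l$ are ordinary cells. An entry is read by bisection, so a round takes polynomial time. This network has size $O(k)$ and weight $O(k^22^s)$. Apply Proposition 3 with $\kappa=k^22^s$, using the same bound $\Lambda$ for all tables. □

**Corollary 2.** *There is a constant $C$ such that, for large $n$ and uniformly in $\beta\ge n^C$,*
$$M(n,\beta)=\Theta\Big(n+\frac{n^{3/2}}{\sqrt{\log\beta}}\Big).$$
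*The upper bound is attained by sequential integer networks whose only non-zero loop is $-3$.*

**Proof.** Let the time factor in Theorem 3(i) be at most $2^{C_1s}$. Take $s=\min(n,\lfloor(\log\beta)/C_1\rfloor)$, which is at least $\log n$ if $C$ is large enough. This gives the upper bound.

For the lower bound, let $m=M(n,\beta)$, so that $m\ge n$. If $m\ge n^{3/2}$ there is nothing to prove. Otherwise $\log(m\beta)=O(\log\beta)$, and Theorem 2 applies. □

## 5. Conclusions

For symmetric integer networks iterated sequentially, universality begins exactly when the negative loops reach total magnitude 3, and one loop is enough. Efficient universality needs far more. With a unit gap and a common decoding, the optimal size is $\Theta(n^{3/2}/\sqrt{\log n})$ when the deficit and the time factor are bounded by a sufficiently large polynomial. The linear size obtained by Goles and Matamala requires one of the two to be exponential.

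We have not determined the constant factors. With polynomial time factor, our matching construction covers deficits only up to $2^{O(n/\log^2n)}$. The refractory networks of [5] do not satisfy the energy identity (1), and our lower bound does not apply to them.
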